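# When One Sensor Suffices: Exact Sum Rates for a Binary i.i.d. Source with Many Noisy Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernoulli($\alpha$) process is observed by $K$ sensors through independent binary symmetric channels. The sensors compress their observations separately, and a decoder estimates the process under Hamming distortion $D$. Let $p$ be the smallest crossover probability, with $0<p<\alpha\le 1/2$. For $K=1$, Kipnis, Rini and Goldsmith expressed the minimal rate through the root of one equation. We prove that their expression is also the exact minimal sum rate with $K$ sensors in two regimes. First, this holds for every $K$ whenever $C_\alpha p\le D\le\alpha$, where $C_\alpha$ is a non-explicit constant depending only on $\alpha$. Second, it holds for all $D\in[p,\alpha]$ if and only if the output of the best sensor is a maximum a posteriori estimate of the source given all the observations. We also give explicit sufficient conditions on $D$ for two sensors, and for a symmetric source with any number of sensors and $p<(2-\sqrt2)/4$.

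## I. INTRODUCTION

The indirect rate-distortion function (iRDF) is the least rate at which a source can be described by an encoder that sees it only through noise. For a Bernoulli source, a binary symmetric channel (BSC) and Hamming distortion, this function was computed in [1].

In a sensor network there are usually many noisy copies of the source, each held by a different encoder. This is the CEO problem [3]. Combining several copies suppresses the noise, but each additional encoder spends part of its rate on its own noise. We ask when the second effect wins, so that the single-sensor formula of [1] remains the exact limit for the whole network.

**Related Work:** The reduction of indirect to direct source coding is classical [2, Sec. 3.5]. Berger, Zhang and Viswanathan [3] found the exponential decay of the Hamming distortion as the number of sensors and the sum rate grow. Exact solutions of the CEO problem are known in the quadratic Gaussian case [4], [5], under logarithmic loss [7], and for the sum rate of an erasure model [6]. For BSC observations and Hamming distortion there are inner and outer bounds [8], and the problem is described as unsolved in [9].

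Our converses start from the outer bound of Wagner and Anantharam [6], which involves an auxiliary variable that makes the observations conditionally independent. Chen, Sun and Xu [10] recently chose such a variable to solve two-terminal source coding at low distortions, and [11] determines the sum rate for doubly symmetric binary sources with equal distortions. In both works the decoder reconstructs the observations, not a hidden source. One step of our main proof is inspired by the theorem of Friedgut, Kalai and Naor [12] and its extensions [13], [14], according to which a nearly two-valued sum of independent variables is dominated by one term. We prove the version that we need.

**Contributions:** Let $R_K(D)$ be the minimal sum rate, and let $R_{X|Y}(D)$ be the iRDF of [1] for the best sensor. For $0<p<\alpha\le1/2$, we study the identity

$$R_K(D)=R_{X|Y}(D).\tag{1}$$

- Theorem 5 proves (1) for every bias $\alpha$, every $K$ and all $D\in[C_\alpha p,\alpha]$. The interval does not depend on $K$, and it is nonempty when $p\le\alpha/C_\alpha$.
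- Theorem 6 gives an explicit interval, valid for every $K$, when $\alpha=1/2$ and $p<(2-\sqrt2)/4$.
- Theorem 7 gives an explicit sufficient condition when the other sensors together are no more reliable than the best one. This is always so for $K=2$.
- Corollary 8 characterizes the networks for which (1) holds on all of $[p,\alpha]$. Its case $K=1$ is the main theorem of [1].

When the sensors are identical, each case of (1) determines the entire rate region.

Section II states the problem and the background results. Section III presents the new results and Section IV concludes. The longer proofs are in the appendices.

## II. Problem Statement

Logarithms are natural, $h$ is the binary entropy function, $\bar x=1-x$, and $\operatorname{logit}x=\log(x/\bar x)$.

The source $X^n$ is i.i.d. Bernoulli($\alpha$). Sensor $j\in\{1,\dots,K\}$ observes $Y_j^n=X^n\oplus Z_j^n$, where the $Z_j^n$ are i.i.d. Bernoulli($p_j$) sequences, independent of each other and of $X^n$. Throughout,

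$$0<p<\alpha\le 1/2,\qquad p=p_1\le p_j\le 1/2 .$$

We write $\ell_0=\log(\bar\alpha/\alpha)$ and $\ell_j=\log(\bar p_j/p_j)$.

Sensor $j$ sends a function $M_j$ of $Y_j^n$ that takes at most $e^{nR_j}$ values. The decoder maps $M=(M_1,\dots,M_K)$ to $\hat X^n$. The code has sum rate $R=\sum_jR_j$ and distortion $D_n=\frac1n\sum_i\mathbb P(\hat X_i\ne X_i)$. We let $R_K(D)$ be the infimum of the sum rates of code sequences with $\limsup D_n\le D$.

### A. Relevant results

We use the following form of the sum-rate bound of [6]. The decomposition behind it also underlies [4], [5].

**Lemma 1.** *Let $S$ be a finite random variable, jointly distributed with $X$ and $Y=(Y_1,\dots,Y_K)$, given which the $Y_j$ are independent. For every code there are finite random variables $W,U_1,\dots,U_K$ and a function $\hat X$ of them such that:*

1. *$W$ is independent of $(S,X,Y)$;*
2. *given $(W,S,X,Y)$, the $U_j$ are independent, and the law of $U_j$ depends only on $(W,Y_j)$;*
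3. *$\mathbb P(\hat X\ne X)=D_n$, and*

$$R\ge I(S;\hat X)+\sum_{j}I(Y_j;U_j|S,W).\tag{2}$$

*Proof.* Adjoin $S^n$ memorylessly. The messages are independent given $S^n$, so

$$nR\ge H(M)=I(S^n;M)+\sum_jI(Y_j^n;M_j|S^n)\ge\sum_iI(S_i;\hat X_i)+\sum_{j,i}I(Y_{j,i};M_j|S^n).$$

Let $T$ be an independent uniform time index. Take $W=(T,(S_i)_{i\ne T})$ and $U_j=M_j$, and let $(S,X,Y,\hat X)$ be the symbols at time $T$. Properties 1 and 2 hold because the process is memoryless. Finally, $I(S;\hat X|T)\ge I(S;\hat X)$, since $S$ is independent of $T$. ∎

### B. Indirect RDF with a single sensor

Let

$$\beta=\mathbb P(Y_1=1)=\alpha\bar p+\bar\alpha p,\qquad u=\frac{\alpha-p}{\beta},\qquad v=\frac{\bar\alpha-p}{\bar\beta}.$$

Then $0<u\le v<1$.

**Theorem 2** ([1]). *For $p<D<\alpha$ we have $R_{X|Y}(D)=h(\beta)-g(r)$, where $r>0$ solves*

$$\frac{\bar\beta u}{e^{ru}-1}+\frac{\beta v}{e^{rv}-1}-\frac{u+v}{e^{r(u+v)}-1}=D-p\tag{3}$$

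*and*

$$g(r)=r(D-p)+\log(1-e^{-r(u+v)})-\bar\beta\log(1-e^{-ru})-\beta\log(1-e^{-rv}).$$

The function $R_{X|Y}$ is continuous on $[p,\alpha]$, with $R_{X|Y}(p)=h(\beta)$ and $R_{X|Y}(\alpha)=0$. Using sensor 1 alone gives $R_K(D)\le R_{X|Y}(D)$. To prove (1) at a given $D\in(p,\alpha)$, it is therefore enough to show that every code satisfies

$$R+rD_n\ge R_{X|Y}(D)+rD.\tag{4}$$

## III. Results

### A. Preliminaries

We need the test channel behind Theorem 2. A binary variable $V$ generated from $Y_1$ is specified by its kernel $t(y)=\mathbb P(V=1|Y_1=y)$. Put

$$\pi_1=\frac{1-e^{-rv}}{1-e^{-r(u+v)}},\qquad \pi_0=e^{-ru}\pi_1,\qquad\text{so that}\quad\bar\pi_1=e^{-rv}\bar\pi_0 .$$

**Proposition 3.** *Let $p<D<\alpha$. There is a variable $V^*$ with $q=\mathbb P(V^*=1)\in(0,1)$ and $\mathbb P(Y_1=1|V^*=i)=\pi_i$. It satisfies $\mathbb P(V^*\ne X)=D$ and $I(Y_1;V^*)=h(\beta)-g(r)$. Its kernel obeys*

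$$\operatorname{logit}t^*(1)=\operatorname{logit}q+ru,\qquad\operatorname{logit}t^*(0)=\operatorname{logit}q-rv,\tag{5}$$

*and is a stationary point of the convex function $t\mapsto I(Y_1;V)+r\,\mathbb P(V\ne X)$.*

*Proof.* Define $q$ by $q\pi_1+\bar q\pi_0=\beta$. Then

$$\bar q\pi_0=\frac{\bar\beta}{e^{ru}-1}-\frac1{e^{r(u+v)}-1},\qquad q\bar\pi_1=\frac{\beta}{e^{rv}-1}-\frac1{e^{r(u+v)}-1}.$$

Thus (3) reads $D-p=u\bar q\pi_0+vq\bar\pi_1$. It follows that

$$\alpha-D=q(u\pi_1-v\bar\pi_1),\qquad\bar\alpha-D=\bar q(v\bar\pi_0-u\pi_0).$$

Both brackets are positive because $e^x-1>x>1-e^{-x}$ for $x>0$. Hence $0<q<1$.

Bayes' rule gives (5). The formula $\mathbb P(V\ne X)=\alpha-\beta u\,t(1)+\bar\beta v\,t(0)$ gives the distortion, and together with (5) it gives stationarity. Expanding $qh(\pi_1)+\bar qh(\pi_0)$ gives $g(r)$. ∎

For any $S$ as in Lemma 1, nonnegativity of relative entropy gives

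$$I(S;\hat X)\ge\mathbb E\log\frac{P_{V^*|S}(\hat X|S)}{P_{V^*}(\hat X)},\tag{6}$$

with equality when $(S,\hat X)$ has the law of $(S,V^*)$.

**Lemma 4.** *Let $\ell'=\log(\bar p'/p')>0$. If a group of sensors has a joint output whose log-likelihood ratio lies in $[-\ell',\ell']$, then replacing the group by one BSC($p'$) sensor does not increase the minimal sum rate.*

*Proof.* Let $P(y|x)$ be the channel of the group. It equals BSC($p'$) followed by the channel

$$Q(y|b)=\frac{\bar p'P(y|b)-p'P(y|1-b)}{1-2p'},$$

which is nonnegative by assumption. The new sensor can therefore simulate the group and send its messages. Some fixed value of the simulation randomness gives a distortion no larger than the average. ∎

### B. Main Result

**Theorem 5.** *For every $\alpha\in(0,1/2]$ there is a constant $C_\alpha\ge2$ with the following property. For every $K$, all crossover probabilities $p=p_1\le p_j\le1/2$, and all $D$ with $C_\alpha p\le D<\alpha$,*

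$$R_K(D)=h(\beta)-g(r),$$

*where $r$ solves (3).*

*Proof outline.* The complete proof is in Appendix A. Apply Lemma 1 with $S=X$. The rate that a sensor spends on its own noise splits into a relative entropy, which adds exactly over sensors, and an excess term, which is small when $p/D$ is small. Spreading the description over several sensors can save only on the excess term. It also prevents the total likelihood ratio from being two-valued, so the decoder's binary decision wastes relative entropy. We measure the saving and the waste by the same quantity, and find that the saving is at most $O(p/D)$ times the waste. ∎

At $D=\alpha$ both sides of (1) vanish. Since $R_{X|Y}$ is defined only for $D\ge p$, Theorem 5 covers its whole domain apart from an interval of length $O(p)$.

For a symmetric source, a different argument gives an explicit range.

**Theorem 6.** *Let $\alpha=1/2$ and $p<(2-\sqrt2)/4$, and put $\Delta=(D-p)/(1-2p)$. Let $D^*$ minimize*

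$$\frac{h(D)-h(\Delta)}{-\log(4D\bar D)}$$

*over $p\le D<1/2$. Then, for every $K$,*

$$R_K(D)=\log2-h(\Delta),\qquad D^*\le D\le1/2 .$$

*This interval contains every $D\le1/2$ with $D\bar D\ge\sqrt{p\bar p/2}$.*

*Proof.* See Appendix B. ∎

For $p=0.05$, numerical evaluation gives $D^*\approx0.095$. Additional sensors of this quality are thus useless at all sum rates up to about $0.7$ bit.

The next theorem does not require $p$ to be small. Let

$$\ell'=\max\Big\{\sum_{j\ge2}\ell_j,\ \ell_1-\ell_0\Big\}=\log\frac{\bar p'}{p'},$$

and let $Y'$ be an observation of $X$ through an independent BSC($p'$). Define

$$d=\tanh\frac{\ell_0+\ell'-\ell_1}{2}\ge0,\qquad\gamma=\frac{\mathbb P(Y'=0|Y_1=1)}{\mathbb P(Y'=0|Y_1=0)}<1 .$$

**Theorem 7.** *Suppose that $\sum_{j\ge2}\ell_j\le\ell_1$ and $p<D<\alpha$. Then (1) holds whenever*

$$e^{rd}\le\frac{\bar\pi_0+\gamma\pi_0}{\bar\pi_1+\gamma\pi_1}.\tag{7}$$

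*Proof.* See Appendix C. ∎

For example, take two identical sensors with $\alpha=1/4$ and $p=0.05$, the parameters plotted in [1]. Numerical evaluation shows that (7) holds for $0.16\le D<0.25$.

**Corollary 8.** *Identity (1) holds for every $D\in[p,\alpha]$ if and only if*

$$\ell_1\ge\ell_0+\sum_{j\ge2}\ell_j,\tag{8}$$

*that is, if and only if $Y_1$ is a maximum a posteriori estimate of $X$ given $(Y_1,\dots,Y_K)$.*

*Proof.* If (8) holds, then $d=0$. The right side of (7) exceeds 1, since $\gamma<1$ and $\pi_0<\pi_1$. So (1) holds on $(p,\alpha)$. It extends to $D=p$ because $R_K$ is nonincreasing and $R_{X|Y}$ is continuous.

If (8) fails, then $X=0$ is strictly more likely given the observation $(1,0,\dots,0)$. Sending all the observations therefore achieves a distortion below $p$ at finite rate. The single-sensor kernel $t(0)=0$, $t(1)=1-\epsilon$ has distortion $p+\epsilon(\alpha-p)$ and rate

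$$h(\beta\bar\epsilon)-\beta h(\epsilon)=h(\beta)-\beta\epsilon\log(1/\epsilon)+O(\epsilon).$$

Using the first scheme for a fraction $O(\epsilon)$ of the time restores distortion $p$ and adds $O(\epsilon)$ to the rate. For small $\epsilon$ this gives $R_K(p)<h(\beta)$. ∎

In particular, (1) fails at $D=p$ for three or more identical sensors, so the constant in Theorem 5 cannot be replaced by 1.

**Remark 9.** Suppose that all $p_j$ are equal and that (1) holds at $D$. Time sharing among the sensors then shows that the rate region is exactly $\{R_j\ge0:\ \sum_jR_j\ge R_{X|Y}(D)\}$.

## IV. Conclusions

The single-sensor formula of [1] is the exact sum rate of the binary CEO problem under Hamming distortion, for any bias and any number of sensors, when $C_\alpha p\le D\le\alpha$. It is exact on all of $[p,\alpha]$ precisely when (8) holds.

We have not computed $C_\alpha$, and we do not claim that the thresholds in Theorems 6 and 7 are sharp. We also have not determined the sum rate where several sensors strictly outperform one.

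## Appendix A: Proof of Theorem 5

By Lemma 4 we may assume that every $p_j$ equals $p$. Let $2p\le D<\alpha$. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\alpha$. Put

$$\theta=1-2p,\qquad\mu=1-2\alpha,\qquad\Lambda=\frac{\theta^2}{1-\theta^2}\ge\frac1{16p}.$$

**Step 1: The cost of a message.** For a variable with laws $P_0,P_1$ given $X=0,1$, define

$$\nu=\frac{P_0+P_1}2,\qquad z=\frac12\log\frac{P_1}{P_0},\qquad\xi=\tanh z .$$

Then $P_1=(1+\xi)\nu$, $P_0=(1-\xi)\nu$ and $\mathbb E_\nu\xi=0$.

If $U$ is generated from $Y_j$, then $P(U|Y_j)=(1\pm\xi/\theta)\nu$, so $|\xi|\le\theta$. With $\psi(x)=x\log x$, we obtain $I(Y_j;U|X)=\mathbb E_\nu c(\xi)/\Lambda$, where

$$c(\xi)=\Lambda\big[\beta\psi(1+\xi/\theta)+\bar\beta\psi(1-\xi/\theta)-\alpha\psi(1+\xi)-\bar\alpha\psi(1-\xi)\big].$$

Differentiation gives $c(0)=c'(0)=0$ and

$$c''(\xi)=\frac{1+\mu\xi}{(1-\xi^2)^2}\left(1+\frac{\sinh^2z}{\Lambda-\sinh^2z}\right).\tag{9}$$

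Apply Lemma 1 with $S=X$, and condition on a value of $W$. The $U_j$ are then independent given $X$, and $\hat X$ is a function of them.

For a set $A$ of sensors, let $\nu_A$ and $\xi_A$ refer to $(U_j)_{j\in A}$, and write $\langle F\rangle_A=\mathbb E_{\nu_A}F(\xi_A)$. We omit the subscript when $A$ contains all the sensors. For disjoint $A$ and $B$,

$$z_{A\cup B}=z_A+z_B,\qquad\nu_{A\cup B}=(1+\xi_A\xi_B)\,\nu_A\nu_B.\tag{10}$$

Set $m_A=\langle\xi^2\rangle_A$, and let $b_A=-\log\langle\sqrt{1-\xi^2}\rangle_A$ be the Bhattacharyya distance. The latter is additive over sensors. Since $m_A/2\le1-e^{-b_A}\le m_A$,

$$m_A\asymp\min\{b_A,1\}.\tag{11}$$

**Step 2: Reduction to one inequality.** Let $z_0^*<0<z_1^*$ be the values of $z$ for the outcomes $V^*=0,1$. Let $L_i$ be the tangent line to $c$ at $\tanh z_i^*$. We will prove that, for every value of $W$,

$$\sum_j\langle c\rangle_j\ge\mathbb E_\nu L_{\hat X}(\xi).\tag{12}$$

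This implies (4), as follows. The right side of (12) is an affine function $\mathcal L$ of the pair $\tau=(\mathbb P(\hat X=1|X=x))_{x=0,1}$, so it can be averaged over $W$. By (2),

$$R+rD_n\ge\mathcal A(\tau),$$

where $\mathcal A$ is the sum of three affine functions: the right side of (6), $\mathcal L/\Lambda$, and $r$ times the distortion.

Now let $\tau$ be the pair produced by a single-sensor variable $V$ with kernel $t$. Since $c\ge L_i$,

$$\mathcal A(\tau)\le I(X;V)+I(Y_1;V|X)+r\,\mathbb P(V\ne X)=I(Y_1;V)+r\,\mathbb P(V\ne X),$$

with equality at $t^*$. The point $t^*$ is interior and stationary for the right side, and $t\mapsto\tau$ is an invertible linear map. Hence $\mathcal A$ has zero gradient. It is therefore the constant $R_{X|Y}(D)+rD$, which gives (4).

**Step 3: The location of $z_0^*$ and $z_1^*$.** Since $p<\alpha/2$, we have $u\ge1/3$. Also

$$1-u=\frac{2\bar\alpha p}{\beta}\asymp p,\qquad1-v=\frac{2\alpha p}{\bar\beta}\asymp p .$$

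The function $x/(e^{rx}-1)$ decreases in $x$, so (3) gives $p\le D-p\le u/(e^{ru}-1)$. Thus $r\le3/p$ and $r(v-u)\le C$. Consequently

$$\frac{\pi_0}{\bar\pi_1}=e^{r(v-u)}\,\frac{1-e^{-rv}}{1-e^{-ru}}\asymp1 .$$

The conditional error probabilities $\epsilon_i=\mathbb P(X\ne i|V^*=i)$ are

$$\epsilon_0=\frac{1-v}2+\frac{u+v}2\pi_0,\qquad\epsilon_1=\frac{1-u}2+\frac{u+v}2\bar\pi_1 .$$

They are comparable, and $D$ is a weighted average of them, so both are $\asymp D$. Moreover $\epsilon_0<\alpha$ and $\epsilon_1<\bar\alpha$, because $\pi_0<\beta<\pi_1$. Therefore

$$2z_1^*=\ell_0-\operatorname{logit}\epsilon_1=\log\tfrac1D+O(1),\qquad2z_0^*=\ell_0+\operatorname{logit}\epsilon_0=-\log\tfrac1D+O(1).$$

With $\sigma=(z_0^*+z_1^*)/2$, $Z=\max\{-z_0^*,z_1^*\}$ and $\eta=e^{2Z}/\Lambda$, we conclude that

$$|\sigma|\le C,\qquad\eta\le Cp/D.\tag{13}$$

We take $C_\alpha$ large enough that $\sinh^2(Z+1)\le\Lambda/2$.

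**Step 4: Splitting the cost.** Let $c_0(\xi)=\frac12[(\xi+\mu)z-\mu\xi]$. Then $c_0(0)=c_0'(0)=0$ and $c_0''=(1+\mu\xi)/(1-\xi^2)^2$. Its mean is

$$\mathbb E_\nu c_0=\tfrac14\big[\bar\alpha D(P_1\|P_0)+\alpha D(P_0\|P_1)\big],$$

which is additive over sensors.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Define $f$ on $(-1,1)$ by $f(0)=f'(0)=0$ and

$$f''(\xi)=c_0''(\xi)\rho(z),\qquad\rho(z)=\chi(|z|-Z)\,\frac{\sinh^2z}{\Lambda-\sinh^2z},$$

where $\rho=0$ for $|z|\ge Z+1$. Then $f\ge0$. By (9), $c_0+f\le c$ on $[-\theta,\theta]$, with equality for $|z|\le Z$. Hence

$$\sum_j\langle c\rangle_j\ge\langle c_0+f\rangle-\Gamma,\qquad\Gamma=\langle f\rangle-\sum_j\langle f\rangle_j.\tag{14}$$

Write $z^*=z^*_{\hat X}$ and $\delta=z-z^*$, and define

$$\omega=\frac{\cosh z^*}{\cosh z}(\cosh\delta-1),\qquad\Omega=\mathbb E_\nu\,\omega .$$

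The lines $L_i$ are tangent to $c_0+f$, and $(c_0+f)''\ge2\alpha/(1-\xi^2)^2$. Taylor's formula, with the substitution $\tanh s$ for the integration variable, gives

$$(c_0+f)(\xi)-L_{\hat X}(\xi)\ge\frac{2\alpha}{\cosh z}\int_{z^*}^z\sinh(z-s)\cosh s\,ds\ge\frac{2\alpha}5\,\omega .$$

For the last inequality, keep only the range $|s-z^*|\le1$, where $\cosh s\ge e^{-1}\cosh z^*$. The integral of $\sinh(z-s)$ over that range is at least $(1-e^{-1})(\cosh\delta-1)$.

By (14), inequality (12) now follows once we show

$$\Gamma\le\tfrac{2\alpha}5\,\Omega.\tag{15}$$

**Step 5: A lower bound on $\Omega$.** We claim that every partition of the sensors into two sets $A,B$ satisfies

$$m_Am_B\le C\,\Omega.\tag{16}$$

Let $k=\cosh((z_1^*-z_0^*)/2)$, and consider the signed measure

$$\Pi=\tfrac12\big(e^{-\sigma}P_1+e^{\sigma}P_0\big)-k\sqrt{P_0P_1}=\frac{\cosh(z-\sigma)-k}{\cosh z}\,\nu .$$

We have $k=\cosh(z^*-\sigma)\le e^{|\sigma|}\cosh z^*$, and the addition formula gives

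$$|\cosh(z-\sigma)-k|\le k\,(\cosh\delta-1+|\sinh\delta|).$$

If $|\delta|>1$, then $|\sinh\delta|\le3(\cosh\delta-1)$. If $|\delta|\le1$, then $\sinh^2\delta\le3(\cosh\delta-1)$ and $\cosh z^*\le e\cosh z$. In both cases

$$|\Pi|\le e^{|\sigma|}\,(4\omega+3\sqrt\omega)\,\nu.\tag{17}$$

Each of $P_0$, $P_1$ and $\sqrt{P_0P_1}$ is a product measure over $A$ and $B$. The mean of $\xi_A$ is $m_A$ under $P_1$ and $-m_A$ under $P_0$, and likewise for $\xi_B$. Let $x_0$ be the mean of $\xi_A$ under the normalized measure $\sqrt{P_0P_1}$. Define

$$\phi=\begin{cases}(\xi_A-x_0)(\xi_B+m_B),&x_0\le0,\\(\xi_A-x_0)(\xi_B-m_B),&x_0>0,\end{cases}\qquad N=(m_A+|x_0|)\,m_B .$$

In $\int\phi\,d\Pi$, the first factor of $\phi$ removes the term $\sqrt{P_0P_1}$. The second factor removes the term $P_0$ in the first case and $P_1$ in the second. What remains is $e^{\mp\sigma}N$.

We also have $|\phi|\le4$, and (10) gives

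$$\mathbb E_\nu\phi^2\le2(m_A+x_0^2)(m_B+m_B^2)\le4N .$$

By (17) and the Cauchy–Schwarz inequality,

$$N\le e^{2|\sigma|}\big(16\,\Omega+6\sqrt{\Omega N}\big).$$

With (13), this gives $N\le C\Omega$, which proves (16).

**Step 6: An upper bound on $\Gamma$.** Put $\tilde f(z)=f(\tanh z)$. We first show that

$$\|\tilde f^{(l)}\|_\infty\le C\eta,\qquad0\le l\le4.\tag{18}$$

The functions $\rho,\rho',\rho''$ vanish for $|z|\ge Z+1$ and are $O(e^{2|z|}/\Lambda)$. Hence they are $O(\eta)$, and $\int\rho=O(\eta)$.

By Taylor's formula, $\Phi(z)=\tilde f(z)\cosh z$ satisfies

$$\Phi(z)=\int_0^z\sinh(z-s)E(s)\,ds,\qquad E(s)=(\cosh s+\mu\sinh s)\rho(s).$$

Thus $\Phi$ and $\Phi'$ are $O(\eta\cosh z)$. So are $E,E',E''$. Since $\Phi''=\Phi+E$, the same bound holds for $\Phi''$, $\Phi'''$ and $\Phi''''$. Dividing by $\cosh z$ gives (18).

Next we claim that, for disjoint $A$ and $B$,

$$\big|\langle f\rangle_{A\cup B}-\langle f\rangle_A-\langle f\rangle_B\big|\le C\eta\,m_Am_B.\tag{19}$$

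Let $\mathcal R_x$ be the operator that subtracts from a function of $x$ its first-order Taylor polynomial at 0. For $i\in\{0,1\}$ and any function $G$ with two bounded derivatives,

$$\big|\mathcal R_x[x^iG(\operatorname{artanh}x)]\big|\le Cx^2\max_{l\le2}\|G^{(l)}\|_\infty .$$

This is Taylor's theorem for $|x|\le1/2$, and it is immediate for $|x|>1/2$. Apply it first in $y$ and then in $x$ to

$$\Psi(x,y)=(1+xy)\,\tilde f(\operatorname{artanh}x+\operatorname{artanh}y).$$

By (18), $|\mathcal R_x\mathcal R_y\Psi|\le C\eta x^2y^2$. Now put $(x,y)=(\xi_A,\xi_B)$ and average under $\nu_A\nu_B$. Terms linear in $x$ or in $y$ have mean zero, and $f(0)=0$. By (10), the average of $\mathcal R_x\mathcal R_y\Psi$ is $\langle f\rangle_{A\cup B}-\langle f\rangle_A-\langle f\rangle_B$. This proves (19).

Order the sensors so that $b_1\ge b_2\ge\cdots$. Let $b=\sum_jb_j$ and $b'=b-b_1$. Adding one sensor at a time and using (19) and (11) gives $\Gamma\le C\eta\min\{b,1\}\,b'$. We also have $\Gamma\le\|f\|_\infty\le C\eta$. Together these give

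$$\Gamma\le C\eta\min\{b,1\}\min\{b',1\}.$$

**Step 7: Conclusion.** Let $A$ consist of the odd indices and $B$ of the even ones. Then $b_A\ge b/2$ and $b_B\ge b'/2$. By (11), (16) and (13),

$$\Gamma\le C\eta\,m_Am_B\le C\eta\,\Omega\le C\,\frac pD\,\Omega .$$

None of the constants depends on $K$. So (15) holds when $D\ge C_\alpha p$ with $C_\alpha$ sufficiently large. ∎

## Appendix B: Proof of Theorem 6

Again take all $p_j=p$, and use the notation of Step 1 above with $\mu=0$. The function $F=c/\Lambda$ is even, with

$$F(1-2D)=h(D)-h(\Delta),\qquad F''(x)=\frac{1-\theta^2}{(\theta^2-x^2)(1-x^2)}.$$

Let $b(x)=-\frac12\log(1-x^2)$. For each sensor, define $x_j\in[0,\theta]$ by $b(x_j)=b_j$.

The ratio of $F''$ to the second derivative of $1-\sqrt{1-x^2}$ is $(1-\theta^2)\sqrt{1-x^2}/(\theta^2-x^2)$, which increases on $[0,\theta)$. Hence $F$ is a convex function of $\sqrt{1-x^2}$, and Jensen's inequality gives

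$$\langle F\rangle_j\ge F(x_j).\tag{20}$$

Given $W$, the error probability is at least $(1-a)/2$, where $a=\langle|\xi|\rangle$. By Jensen's inequality and the additivity of the Bhattacharyya distance,

$$b(a)\le\sum_jb(x_j).\tag{21}$$

Next, we have

$$\frac{F''(x)}{b''(x)}=\frac{(1-\theta^2)(1-x^2)}{(\theta^2-x^2)(1+x^2)}.$$

The derivative of this ratio has the sign of $2(1-\theta^2)-(1-x^2)^2$. The assumption on $p$ says that $\theta^2>1/2$. So the ratio decreases up to the point $x_c>0$ given by $1-x_c^2=\sqrt{2(1-\theta^2)}$, and increases afterwards.

Both $F$ and $b$ vanish to first order at 0. Two applications of the monotone form of l'Hôpital's rule show that $F/b$ decreases on $(0,x_c]$. For any constant $\lambda$, the signs of $F''-\lambda b''$ follow the pattern $+,-,+$, possibly with parts missing. Integration from 0 preserves this property, so the sublevel sets of $F/b$ are intervals.

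Since $F'(x)\to\infty$ as $x\uparrow\theta$, the minimum $\lambda^*$ of $F/b$ is attained at a point $x^*=1-2D^*\in[x_c,\theta)$. Moreover, $F/b$ is nonincreasing on $(0,x^*]$.

Let $\hat F=F$ on $[0,x^*]$ and $\hat F=\lambda^*b$ on $[x^*,1)$. The two pieces have the same derivative at $x^*$, so $\hat F$ is convex and increasing. Also $\hat F\le F$ on $[0,\theta]$. Because $\hat F/b$ is nonincreasing, $\hat F$ is subadditive as a function of $b$. By (20) and (21),

$$\sum_j\langle F\rangle_j\ge\sum_j\hat F(x_j)\ge\hat F(a).$$

Average over $W$, and use (2) and Fano's inequality. For $D_n\le1/2$ we obtain

$$R\ge\log2-h(D_n)+\hat F(1-2D_n).$$

The right side is continuous and decreasing in $D_n$. At $D\in[D^*,1/2]$ it equals $\log2-h(\Delta)$, which is the single-sensor rate for $\alpha=1/2$ [1]. Finally, $1-2D\le x_c$ is equivalent to $D\bar D\ge\sqrt{p\bar p/2}$. ∎

## Appendix C: Proof of Theorem 7

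By Lemma 4 we may assume that $K=2$ and $Y_2=Y'$, where $p\le p'<1/2$. The idea is to choose $S$ so that sensor 1 can imitate sensor 2.

For $y=(y_1,y_2)$, write

$$P_y=\mathbb P(Y=y),\qquad a_y=\mathbb P(X=1,Y=y)-\mathbb P(X=0,Y=y).$$

A dot in a subscript denotes summation over that index. Let $\beta'=\mathbb P(Y_2=1)\ge\beta$ and $\kappa=\bar\beta'/\bar\beta\in(0,1]$. The posterior probabilities of $X$ give

$$a_{1\cdot}=\beta u,\qquad a_{0\cdot}=-\bar\beta v,\qquad a_{10}=-dP_{10},\qquad a_{00}\le-vP_{00},\qquad a_{\cdot0}\ge\kappa a_{0\cdot}.\tag{22}$$

The last inequality holds because $Y_2=0$ is weaker evidence for $X=0$ than $Y_1=0$ is.

**Step 1: The auxiliary variable.** Let

$$s_0=\mathbb P(Y_1=1|Y_2=0)\in(0,\beta),\qquad s_1=1-s_0\bar\beta/\beta\in(\beta,1).$$

Let $S\in[0,1]$ satisfy $\mathbb ES=\beta$ and $\mathbb E[S\bar S]=s_0\bar\beta$. Given $S$, take $Y_1$ and $Y_2$ independent, with

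$$\mathbb P(Y_1=1|S)=S,\qquad\mathbb P(Y_2=0|S)=\kappa\bar S .$$

This reproduces both marginals and $P_{10}$, and hence the law of $Y$. Attach $X$ through the Markov chain $X-Y-S$.

The law with mean $\beta$ on $\{s_0,1\}$ meets the two moment conditions. So does the law with mean $\beta$ on $\{0,s_1\}$, and so does every mixture of the two.

Put

$$\tau^*(s)=s\,t^*(1)+\bar s\,t^*(0),\qquad\zeta(s)=\operatorname{logit}q-\operatorname{logit}\tau^*(s).$$

The function $\zeta$ is decreasing, with $\zeta(0)=rv$ and $\zeta(\beta)=0$. By Bayes' rule, $e^{\zeta(s_0)}$ is the right side of (7). Thus $\zeta(s_1)<0\le rd\le\zeta(s_0)$.

On the event $Y=(1,0)$, we have $S=s_0$ under the first law and $S=s_1$ under the second. We can therefore choose the mixture so that

$$\mathbb E[\zeta(S)\,|\,Y=(1,0)]=rd.\tag{23}$$

**Step 2: Imitating the second sensor.** Apply Lemma 1 with this $S$. Let

$$G(y)=\mathbb P(\hat X=1|Y=y),\qquad\Sigma=\sum_{j=1}^2I(Y_j;U_j|S,W).$$

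For a single-sensor kernel $t$, put $J(t)=I(Y_1;V|S)$, which is convex in $t$. For $0\le k\le\kappa$, define

$$t_k(1)=G(1,1),\qquad t_k(0)=kG(0,0)+\bar kG(0,1).$$

We claim that

$$J(t_k)\le\Sigma.\tag{24}$$

Generate $\tilde Y$ from $Y_1$ as follows. Set $\tilde Y=1$ if $Y_1=1$, and otherwise set $\tilde Y=0$ with probability $k$. Feed $\tilde Y$ into the channel of the second encoder to obtain $\tilde U$, and let $V$ be the decoder's output on $(W,U_1,\tilde U)$. Then $V$ has kernel $t_k$.

The variable $W$ is independent of $(S,Y_1)$, and $U_1,\tilde U$ are independent given $(Y_1,S,W)$. Hence

$$J(t_k)\le I(Y_1;U_1,\tilde U|S,W)\le I(Y_1;U_1|S,W)+I(\tilde Y;\tilde U|S,W).$$

For $k=0$, the last term is zero. For $k=\kappa$, the pair $(S,\tilde Y)$ has the law of $(S,Y_2)$, so the last term equals $I(Y_2;U_2|S,W)$. Convexity of $J$ gives (24) for the intermediate values of $k$.

**Step 3: The supporting line.** The right side of (6) is $c^*-\mathbb E[\zeta(S)\hat X]$, where $c^*=\mathbb E\log(\bar\tau^*(S)/\bar q)$. Also $D_n=\alpha-\sum_ya_yG(y)$. By (2),

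$$R+rD_n\ge c^*+r\alpha+\Sigma-\sum_y\tilde a_yG(y),\qquad\tilde a_y=ra_y+\mathbb E\big[\zeta(S)\mathbf 1\{Y=y\}\big].\tag{25}$$

The coefficients have three properties.

1. By (22) and (23), $\tilde a_{10}=0$.
2. By (22) and $\zeta\le rv$, we have $\tilde a_{00}\le0$.
3. Since $\mathbb P(Y_2=0|S)=\kappa\,\mathbb P(Y_1=0|S)$, property 1 and (22) give

$$\tilde a_{00}-\kappa\tilde a_{0\cdot}=\tilde a_{\cdot0}-\kappa\tilde a_{0\cdot}=r(a_{\cdot0}-\kappa a_{0\cdot})\ge0 .$$

Hence $\tilde a_{00}=k\,\tilde a_{0\cdot}$ for some $k\in[0,\kappa]$. For this $k$,

$$\sum_y\tilde a_yG(y)=\tilde a_{1\cdot}\,t_k(1)+\tilde a_{0\cdot}\,t_k(0).$$

By (24), the right side of (25) is at least the value at $t=t_k$ of the convex function

$$c^*+r\alpha+J(t)-\tilde a_{1\cdot}\,t(1)-\tilde a_{0\cdot}\,t(0).\tag{26}$$

By (5) and (22), for $i\in\{0,1\}$,

$$\frac{\partial J}{\partial t(i)}\bigg|_{t^*}=\mathbb E\big[\mathbf 1\{Y_1=i\}\big(\operatorname{logit}t^*(i)-\operatorname{logit}\tau^*(S)\big)\big]=\tilde a_{i\cdot}.$$

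So (26) is minimized at $t^*$. There (6) holds with equality, and the value of (26) is

$$I(S;V^*)+I(Y_1;V^*|S)+rD=I(Y_1;V^*)+rD .$$

This proves (4). ∎

## References

[1] A. Kipnis, S. Rini and A. J. Goldsmith, "Indirect rate-distortion function of a binary i.i.d source," arXiv:1505.04875, 2015.

[2] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[3] T. Berger, Z. Zhang and H. Viswanathan, "The CEO problem," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] V. Prabhakaran, D. Tse and K. Ramchandran, "Rate region of the quadratic Gaussian CEO problem," *Proc. IEEE ISIT*, 2004.

[6] A. B. Wagner and V. Anantharam, "An improved outer bound for multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

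[7] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] X. He, X. Zhou, P. Komulainen, M. Juntti and T. Matsumoto, "A lower bound analysis of Hamming distortion for a binary CEO problem with joint source-channel coding," *IEEE Trans. Commun.*, vol. 64, 2016.

[9] M. Nangir, R. Asvadi, M. Ahmadian-Attari and J. Chen, "Analysis and code design for the binary CEO problem under logarithmic loss," arXiv:1801.00435, 2018.

[10] J. Chen, H. Sun and Y. Xu, "Rate region of two-terminal source coding at low distortions," arXiv:2612.09050, 2026.

[11] "Sum-rate of two-terminal source coding with doubly symmetric binary sources and equal Hamming distortion," arXiv:2612.36420, 2026.

[12] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

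[13] A. Rubinstein and M. Safra, "Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input," arXiv:1512.09045, 2015.

[14] J. Jendrej, K. Oleszkiewicz and J. O. Wojtaszczyk, "On some extensions of the FKN theorem," *Theory of Computing*, vol. 11, 2015.
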